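# Gradient-bridged Posteriors for Latent Curves: Attenuation under the Dual Kernel, Adaptation under the Primal Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient-bridged posterior replaces an optimization sub-problem by a penalty on its gradient. For binary regression with a latent curve, it has been proposed to penalize the gradient of the Lagrange dual, which avoids matrix inverses and determinants. We ask whether the resulting posterior recovers the curve, and show that it does not. It is inconsistent for every sequence of shrinkage parameters $\lambda\ge1/4$, for general covariance families. In the setting where it was proposed, as $\lambda\to\infty$ it retains one quarter of the deviation of the success probabilities from $1/2$, up to a root mean square error of $1/400$. We then show that the primal gradient, written in the dual coordinates, succeeds at the same cost per density evaluation. Its integral is an Occam factor, which we bound from both sides. For every fixed $\lambda<2$, and for every $\lambda$ after a change of norm, we obtain a finite-sample oracle inequality and adaptation to unknown smoothness at the minimax rate, up to logarithms. Under priors for which this posterior adapts, the exact bridged posterior can interpolate the labels.

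Keywords: Gaussian process classification; Lagrange duality; Moreau envelope; Occam factor; Posterior contraction.

## 1 Introduction

Binary regression with a latent Gaussian curve is widely used, but fitting it usually requires the inverse and determinant of a large covariance matrix. Let $y_1,\dots,y_n$ be independent Bernoulli variables with success probabilities $p_i=\sigma(z_i)$, where $\sigma$ is the logistic function. Let $Q=Q_\beta$ be positive definite, with a proper prior $\beta\sim\pi_0$, and define
$$
h(z)=\tfrac12z^{\rm T}Q^{-1}z-\ell(z),\qquad \ell(z)=\sum_{i=1}^n\{y_iz_i-\log(1+e^{z_i})\}.\tag{1}
$$
Write $\hat z_\beta$ for the minimizer of $h$ and $\hat h_\beta$ for its minimum. The latent quadratic model of Zeng et al. (2024) sets $z=\hat z_\beta$ and uses the *bridged posterior* $\Pi^{\rm b}(d\beta\mid y)\propto e^{-\hat h_\beta}\pi_0(d\beta)$.

Zeng et al. (2025) replace the minimization by a shrinkage kernel on a gradient. For model (1), their Appendix B.2 uses the gradient of the Lagrange dual. With a multiplier $\alpha$ satisfying $\alpha+y\in(0,1)^n$, this gives
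$$
\Pi^\dagger(d\beta,d\alpha\mid y)\propto\exp\{-h(z)-\lambda\|z-\operatorname{logit}(\alpha+y)\|^2\}\,d\alpha\,\pi_0(d\beta),\qquad z=-Q\alpha.\tag{2}
$$
We call (2) the *dual posterior*. Since $z^{\rm T}Q^{-1}z=-\alpha^{\rm T}z$, its density needs only one matrix–vector product. By strong duality, its shrinkage kernel peaks at $z=\hat z_\beta$.

It is natural to ask whether (2) recovers the curve that generated the data. The Bernstein–von Mises theorem of Zeng et al. (2025) does not decide this, because it concerns $\beta$ and assumes a local quadratic expansion and a consistent maximizer. The closest other work is that of Cottom and Olsson (2026). They show that a residual penalty leaves an inverse Jacobian determinant in the limit $\lambda\to\infty$, and give a correction that removes it. Related Jacobians appear in Bardsley et al. (2014) and De Bortoli and Desolneux (2021). These results keep the dimension and the data fixed. In (2) the latent dimension equals the sample size, so the volume factor can compete with the likelihood.

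For the full Gaussian process posterior, van der Vaart and van Zanten (2009) proved adaptation to unknown smoothness under a two-sided tail condition on the bandwidth prior. Determinants can also be avoided through auxiliary variables (Ellam et al., 2017) or kernel mixture priors (de Jonge and van Zanten, 2010). We know of no result on curve recovery for gradient-bridged posteriors.

We find that the answer depends on which gradient is penalized. The dual posterior is inconsistent. For example, with the kernel and priors of Zeng et al. (2025) and large $n$ and $\lambda$, a success probability of $0.9$ is estimated as about $0.6$. If the same optimality equation is penalized on the probability scale instead of the logit scale, the volume factor becomes a complexity penalty and the posterior adapts. Removing that factor, so as to return to $\Pi^{\rm b}$, can destroy consistency. All proofs are in Appendix A.

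## 2 Method

Scalar functions act on vectors coordinatewise. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_n=n^{-1/2}\|v\|$. Our main example is the squared exponential family
$$
Q_\beta=\tau K_b,\qquad (K_b)_{ij}=\exp\{-\|x_i-x_j\|^2/(2b)\},\qquad\beta=(\tau,b),\tag{3}
$$
with distinct design points $x_i\in[-L,L]^d$.

### 2.1 Volume factor of the dual kernel

Put $u=\operatorname{logit}(\alpha+y)$ and $\xi=u-z$. The map $\alpha\mapsto\xi$ is the gradient of a strictly convex function on a cube, and it diverges at the boundary. It is therefore a diffeomorphism onto $\mathbb R^n$. Its Jacobian is $Q+D^{-1}$, with $D=\operatorname{diag}\{\sigma'(u_i)\}$, so
$$
d\alpha=\frac{\prod_i\sigma(u_i)\{1-\sigma(u_i)\}}{\det(I+QD)}\,d\xi.\tag{4}
$$
For large $\lambda$ we have $u\approx z$, and the numerator is the likelihood of one extra success and one extra failure at every design point. Given $\beta$, these pseudo-observations barely move $z$. They act through the posterior of $\beta$, where they outnumber the data two to one.

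### 2.2 Primal kernel in dual coordinates

At $z=-Q\alpha$, the primal gradient is $\nabla_zh=\sigma(z)-(\alpha+y)$, which also needs no inverse. For $\alpha\in\mathbb R^n$ and $c\ge0$, we define the *mixed posterior*
$$
\begin{aligned}
\Pi^\circ(d\beta,d\alpha\mid y)&\propto W_\beta(\alpha)\,d\alpha\,\pi_0(d\beta),\\
W_\beta(\alpha)&=(\lambda/\pi)^{n/2}\exp\{-h(z)-\lambda(\nabla_zh)^{\rm T}(I+cQ)\nabla_zh\}.
\end{aligned}\tag{5}
$$
The choice $c=0$ gives the usual gradient-norm kernel and costs one matrix–vector product. Taking $c>0$ costs one more.

### 2.3 The shrinkage kernel as an Occam factor

Let $m(\beta)=\int W_\beta(\alpha)\,d\alpha$. The logistic curvature $\sigma'$ has no positive lower bound, and we need control of $m$ that is uniform in $n$ and $Q$. The following comparison provides it. The idea is that a convex function plus a squared norm of its gradient is a Moreau envelope (Moreau, 1965) in different coordinates.

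**Lemma 1.** *Let $A,B,G$ be positive definite. If $f\in C^2(\mathbb R^n)$ satisfies $\min f=0$ and $A\preceq\nabla^2f\preceq B$, then*
$$
\det(B+BGB)^{-1/2}\le(2\pi)^{-n/2}\int e^{-f-\frac12\nabla f^{\rm T}G\nabla f}\,dz\le\det(A+AGA)^{-1/2}.
$$

From now on, put
$$
\nu=c+\frac1{2\lambda}.
$$

**Theorem 1.** *For every $y$, every positive definite $Q$, and all $\lambda>0$ and $c\ge0$,*
$$
\det(I+Q/4)^{-1}\le\frac{m(\beta)}{e^{-\hat h_\beta}\det(I+\nu Q)^{-1/2}}\le1.
$$

Thus (5) is proper, and it penalizes flexible covariance matrices by a determinant that is never computed. The penalty will prevent overfitting once $\nu$ exceeds $1/4$, the largest Bernoulli variance.

## 3 Asymptotic Theory

Let the true probabilities be $p_0=\sigma(z_0)$, with law $P_0$ and expectation $E_0$. We study the posterior distribution of $p=\sigma(z)$.

### 3.1 Inconsistency of the dual posterior

**Assumption 1.** The $z_{0i}$ are uniformly bounded and $\liminf_n\|p_0-1/2\|_n>0$. For every $\eta>0$, we have $n^{-1}\log\pi_0(\|Q_\beta\|_{\rm op}\le\eta)\to0$.

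**Assumption 2.** The covariance is (3) with $d=1$, and $\tau,b$ have independent inverse gamma priors. The empirical distribution of the fixed sequence $x_1,x_2,\dots$ converges to the uniform law on $[-L,L]$. Moreover, $z_{0i}=f_0(x_i)$ with $f_0$ continuous.

Assumption 1 allows any covariance family whose prior does not exponentially disfavor small matrices. Assumption 2 describes the simulation of Zeng et al. (2025, Appendix B.2) with $n$ growing. It implies Assumption 1 when $f_0\not\equiv0$, by Lemma 3 below.

**Theorem 2.** *Under Assumption 1, for every sequence $\lambda=\lambda_n\ge1/4$ there is $\epsilon>0$ such that*
$$
P_0\big\{\Pi^\dagger(\|p-p_0\|_n\le\epsilon\mid y)\le e^{-\epsilon n}\big\}\to1.
$$

When $\lambda$ is large, we can say where the posterior concentrates.

**Theorem 3.** *Under Assumption 2, let $\lambda_n\to\infty$ at any rate. For every $\epsilon>0$,*
$$
\Pi^\dagger\Big\{\big\|(p-\tfrac12)-\tfrac14(p_0-\tfrac12)\big\|_n>\tfrac1{200}\|p_0-\tfrac12\|_n+\epsilon\ \Big|\ y\Big\}\xrightarrow{P_0}0.
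$$

**Remark 1.** Here is a heuristic for the constant. Suppose a fit retains a fraction $\rho$ of a small signal $\delta=p_0-1/2$. Per observation, $-\hat h_\beta$ gains about $2\rho\delta^2$, while the logarithm of the numerator in (4) loses about $4\rho^2\delta^2$. The difference is largest at $\rho=1/4$.

**Remark 2.** These theorems concern the density in $\alpha$ displayed by Zeng et al. (2025). A sampler that transforms $\alpha$ and omits the Jacobian has a different target. We make no claim about their numerical output.

### 3.2 Adaptation of the mixed posterior

**Assumption 3.** The numbers $r\ge\log n$ and $H\ge1$ satisfy the following conditions.

(i) $\pi_0\{z_0^{\rm T}(I+Q_\beta)^{-1}z_0+\log\det(I+\nu Q_\beta)\le r\}\ge e^{-r}$.

(ii) Outside a set of prior mass at most $e^{-5r}$, each $Q_\beta$ lies within operator-norm distance $1/n$ of one of at most $e^{Hr}$ fixed positive semidefinite matrices.

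Part (i) asks for prior mass on matrices that balance approximation error and complexity. Part (ii) limits the size of the hyperparameter space. It does not limit the flexibility of any individual $Q_\beta$.

**Theorem 4.** *Let $n\ge2$ and $\nu\ge\nu_0>1/4$. Under Assumption 3,*
$$
E_0\,\Pi^\circ\Big(\|p-p_0\|_n^2>\frac{CHr\log n}{n}\ \Big|\ y\Big)\le5e^{-r},
$$
*where $C$ depends only on $\nu_0$.*

For $c=0$, this covers every fixed $\lambda<2$. For $c>1/4$, it covers all $\lambda>0$ with the same constant.

**Corollary 1.** *Consider (3) with any design, and let $z_{0i}=f_0(x_i)$ with $f_0$ in the Hölder space $C^s[-L,L]^d$, $s>0$. Suppose $1/4<\nu_0\le\nu\le n$. Let $\tau$ and $b$ be independent under a fixed prior such that $\pi_0(1\le\tau\le2)>0$, $\tau$ has a finite moment of some positive order, and*
$$
\pi_0(a\le b^{-1/2}\le2a)\ge\exp(-C_0a^d)\quad\text{for all large }a.
$$
*Then, for a sufficiently large constant $C$,*
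$$
E_0\,\Pi^\circ\big\{\|p-p_0\|_n>Cn^{-s/(2s+d)}(\log n)^{1+d/4}\mid y\big\}\to0.
$$

The power of $n$ is minimax for regular designs, and no tuning depends on $s$. Condition (3.4) of van der Vaart and van Zanten (2009) also bounds the tail of the bandwidth prior from above, which is unnecessary here. In this respect (5) behaves like a fractional posterior (Bhattacharya et al., 2019), although its likelihood is not tempered.

Half-Cauchy priors on $\tau$ and $b^{-1/2}$ qualify in every dimension. Inverse gamma priors on $\tau$ and $b$ qualify when $d\ge2$. When $d=1$, they give the rate for $d=2$, by regarding the design as a subset of the plane. So for Hölder curves, (5) is consistent in the setting of Theorem 3.

### 3.3 Overfitting near the exact bridge

The relaxation is responsible for the adaptation. The exact bridged posterior, which is the limit targeted by the determinant correction of Cottom and Olsson (2026), fails under priors covered by Corollary 1.

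**Proposition 1.** *Consider (3) with independent half-Cauchy priors on $\tau$ and $b^{-1/2}$. Suppose $\min_{i\ne j}\|x_i-x_j\|\ge n^{-\gamma}$ for some $\gamma>0$. Then, uniformly in $y$,*
$$
\Pi^{\rm b}\big\{\|\sigma(\hat z_\beta)-y\|_1>\log^2n\mid y\big\}\to0.
$$

Even without that correction, Theorem 4 needs some upper bound on $\lambda$ when $c=0$.

**Proposition 2.** *There are $\lambda^*<\infty$, a periodic sequence $z_{0i}$, and two-point priors with the following property, as $n\to\infty$ through multiples of the period. For $c=0$ and each fixed $\lambda\ge\lambda^*$, Assumption 3 holds with $H=1$ and $r=O(\log n)$, but $\Pi^\circ(\|p-p_0\|_n\le\epsilon\mid y)\to0$ in probability for some $\epsilon>0$.*

## 4 Discussion

Strong duality identifies the solutions of two optimization problems, but it does not identify the volumes around those solutions. With one latent variable per observation, these volumes can decide consistency. The dual kernel adds pseudo-observations that remove three quarters of the signal. The primal kernel in dual coordinates adds a complexity penalty that the bridged posterior lacks.

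We do not know whether $2$ is the best bound on $\lambda$ in Theorem 4 when $c=0$, or whether the factor $\log n$ there can be removed. Our results concern estimation at the design points. Coverage of credible sets and mixing times of samplers for (5) remain open.

## A Proofs

Throughout, $\zeta=y-p_0$ and $\ell_0=\ell(z_0)$. The constant $C$ may change from line to line.

### A.1 The Occam factor

**Proof of Lemma 1.** Translate so that $f$ is minimized at $0$, and define
$$
f_G(x)=\min_z\{f(z)+\tfrac12(x-z)^{\rm T}G^{-1}(x-z)\}.
$$
The unique minimizer is characterized by $x=z+G\nabla f(z)$. Hence $z\mapsto x$ is a bijection of $\mathbb R^n$, and $f_G(x)=f(z)+\frac12\nabla f(z)^{\rm T}G\nabla f(z)$. Its Jacobian determinant $\det(I+G\nabla^2f)$ lies between $\det(I+GA)$ and $\det(I+GB)$.

From $z^{\rm T}Az\le2f(z)\le z^{\rm T}Bz$, we get
$$
x^{\rm T}(A^{-1}+G)^{-1}x\le2f_G(x)\le x^{\rm T}(B^{-1}+G)^{-1}x.
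$$
After the change of variables, the normalized integral is therefore at most
$$
\frac{\det(A^{-1}+G)^{1/2}}{\det(I+GA)}=\det(A+AGA)^{-1/2}.
$$
It is at least the same expression with $B$ in place of $A$. ∎

**Proof of Theorem 1.** For $0\le\theta<1$, apply Lemma 1 with
$$
f=(1-\theta)(h-\hat h_\beta),\qquad A=(1-\theta)Q^{-1},\qquad G=\frac{2\lambda(I+cQ)}{(1-\theta)^2}.
$$
Then $A+AGA\succeq2\lambda Q^{-2}\{I+(1-\theta)\nu Q\}$. Since $d\alpha=dz/\det Q$,
$$
\int e^{\theta(h-\hat h_\beta)}W_\beta\,d\alpha\le e^{-\hat h_\beta}\det\{I+(1-\theta)\nu Q\}^{-1/2}.\tag{6}
$$
The case $\theta=0$ is the upper bound. For the lower bound, take $\theta=0$ and $B=Q^{-1}+I/4$, and use $B+BGB\preceq2\lambda Q^{-2}(I+Q/4)^2(I+\nu Q)$. ∎

### A.2 Inconsistency of the dual posterior

Write $w=z/2$, $w_0=z_0/2$ and $s_i=y_i-1/2$. We have $z^{\rm T}Q^{-1}z=\sum_i\{y_i-\sigma(u_i)\}z_i$. Together with (4), this shows that $\Pi^\dagger$ is obtained by drawing $\beta\sim\pi_0$ and $\xi\sim{\rm No}\{0,I/(2\lambda)\}$ independently, solving
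$$
z=Q\{y-\sigma(z+\xi)\},\tag{7}
$$
and weighting by
$$
T=\frac{8^ne^{-h(z)}}{\det(Q+D^{-1})}=\frac{\exp\big[\sum_i\{s_iw_i-S(w_i,\xi_i)\}\big]}{\det(I+QD)}.\tag{8}
$$
Here, for scalar arguments,
$$
S(w,\xi)=\log\cosh w+2\log\cosh(w+\xi/2)-\tfrac w2\tanh(w+\xi/2).
$$
Let $Z_n=\int E_\xi T\,d\pi_0$ be the normalizing constant, and put $M(w)=E_\xi e^{-S(w,\xi_1)}$.

**Lemma 2.** *If $\lambda\ge1/4$, then $M(w)\le M(0)/\cosh w$ for all $w$.*

**Proof.** The function $N(w)=M(w)\cosh w$ is even, so let $w\ge0$. Let $E_w$ denote expectation under the density of $v$ proportional to
$$
\exp\{-4\lambda(v-w)^2+\tfrac w2\tanh v\}\operatorname{sech}^2v.
$$
Differentiating at fixed $\xi_1$ and then substituting $v=w+\xi_1/2$ gives
$$
(\log N)'(w)=\tfrac w2E_w\operatorname{sech}^2v-\tfrac32E_w\tanh v.
$$
For $v>0$, the density at $v$ is at least its value at $-v$. So an odd function that is nonnegative on $(0,\infty)$ has nonnegative expectation.

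The derivative of $\operatorname{sech}^2v$ times the density integrates to zero. This yields
$$
8\lambda wE_w\operatorname{sech}^2v+\tfrac w2E_w\operatorname{sech}^4v=E_w\{(8\lambda v+4\tanh v)\operatorname{sech}^2v\}\le(8\lambda+4)E_w\tanh v,
$$
where we used $v\operatorname{sech}^2v\le\tanh v$ for $v\ge0$. Hence $(\log N)'(w)\le-\{1-1/(4\lambda)\}E_w\tanh v\le0$. ∎

**Proof of Theorem 2.** If $\|Q\|_{\rm op}\le\eta$, then (7) gives $\|z\|_n\le\eta$, and $\det(I+QD)\le e^{\eta n/4}$. Also $|s_iw_i-S(w_i,\xi_i)+S(0,\xi_i)|\le4|w_i|$. Thus $E_\xi T\ge M(0)^ne^{-3\eta n}$, and Assumption 1 implies
$$
Z_n\ge M(0)^ne^{-o(n)}.\tag{9}
$$

Choose $U\ge1$ with $|w_{0i}|\le U/2$ for all $i$. For all $w_i$ and $\xi_i$,
$$
s_iw_i-S(w_i,\xi_i)\le s_iw_{0i}-S(w_{0i},\xi_i)+C(1+|\xi_i|)|p_i-p_{0i}|.
$$
For $|w_i|\le U$, this follows from the mean value theorem. For $|w_i|>U$, the left side is at most $\log2$, while $|p_i-p_{0i}|\ge1/C$ and $S(w_{0i},\xi_i)\le C+|\xi_i|$.

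If $\|p-p_0\|_n\le\epsilon$, then $\sum_i(1+|\xi_i|)|p_i-p_{0i}|\le\epsilon\sum_i(2+\xi_i^2)$. Since $\det(I+QD)\ge1$, the unnormalized mass of this event is at most
$$
e^{s^{\rm T}w_0}\prod_iE_\xi e^{-S(w_{0i},\xi_i)+C\epsilon(2+\xi_i^2)}\le e^{s^{\rm T}w_0+C\epsilon n}\prod_iM(w_{0i}).
$$
The last inequality holds for small $\epsilon$, uniformly in $\lambda\ge1/4$, because $e^{-S(w_{0i},\xi_i)}\le C$, $M(w_{0i})\ge1/C$ and $\operatorname{var}(\xi_i)\le2$.

Put $t_0=\tanh w_0=2p_0-1$. Then $s^{\rm T}w_0=\frac12t_0^{\rm T}w_0+o_{P_0}(n)$. For $t=\tanh w$,
$$
\log\cosh w-\tfrac12tw=\sum_{j\ge1}\Big(\frac1{2j}-\frac1{4j-2}\Big)t^{2j}\ge\frac{t^4}{12}.
$$
By Lemma 2 and (9), the posterior mass of the event is at most
$$
\exp\{-n\|t_0\|_n^4/12+C\epsilon n+o_{P_0}(n)\}.
$$
Taking $\epsilon$ small finishes the proof. ∎

### A.3 The attenuation factor

We need two facts about the squared exponential kernel. Let $\varphi_b$ denote the ${\rm No}(0,b)$ density.

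**Lemma 3.** *Under Assumption 2, put $\kappa=n\tau(2\pi b)^{1/2}/(2L)$. For fixed $b_0>0$ and $0<\kappa_1<\kappa_2$, let $\mathcal A_n=\{b_0\le b\le2b_0,\ \kappa_1\le\kappa\le\kappa_2\}$. Then*
$$
\log\pi_0(\mathcal A_n)\ge-Cn\sqrt{b_0}/\kappa_1-o(n),
$$
*with $C$ depending only on $L$ and the prior. Uniformly on $\mathcal A_n$,*
$$
\operatorname{tr}Q=O(1),\qquad\|Q\|_{\rm op}\le\kappa_2+o(1),\qquad\|Q\zeta\|_n=o_{P_0}(1).
$$
*For each $f\in C[-L,L]$, extended by zero, $\sum_jQ_{ij}f(x_j)=\kappa(\varphi_b*f)(x_i)+o(1)$ uniformly on $\mathcal A_n$ and in $i$.*

**Proof.** Given $b$, the allowed values of $\tau$ form an interval whose length and endpoints are of order $1/n$. On it, $1/\tau\le n\sqrt{\pi b_0}/(L\kappa_1)$. This gives the prior and trace bounds.

Next, $Q_{ij}=2L\kappa\,\varphi_b(x_i-x_j)/n$. The functions $\varphi_b(x-\cdot)$ with $|x|\le L$ and $b\in[b_0,2b_0]$ form a compact subset of $C[-L,L]$. Weak convergence of the design and the law of large numbers for $\zeta$ therefore hold uniformly over them. Finally, $\|Q\|_{\rm op}$ is at most the largest row sum, which is the case $f=1$. ∎

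**Lemma 4.** *Let $P$ be the orthogonal projection onto the vectors of values, at the design points, of polynomials of total degree less than $k$. For every $R>1$,*
$$
\operatorname{tr}\{(I-P)K_b(I-P)\}\le n\rho,\qquad\rho=R^{-2k}+2d\exp\Big\{-\frac{bk^2}{2(edLR)^2}\Big\}.
$$

**Proof.** We have $K_b=E(v_\omega v_\omega^*)$, where $v_\omega=(e^{{\rm i}\omega^{\rm T}x_j})_{j\le n}$ and $\omega\sim{\rm No}(0,I/b)$. If $\|\omega\|_\infty\le k/(edLR)$, Taylor's theorem approximates each entry of $v_\omega$ within $\{k/(eR)\}^k/k!\le R^{-k}$. Otherwise use $\|(I-P)v_\omega\|^2\le n$ and the Gaussian tail bound. ∎

**Proof of Theorem 3.** Put $\delta=p_0-1/2$ and $t=\tanh w=2p-1$.

*Step 1: a scalar problem.* Write $S(w)=S(w,0)$. Since $|w|\operatorname{sech}^2(w+v)\le1+|v|$,
$$
|S(w,\xi)-S(w)|\le2|\xi|+\xi^2.\tag{10}
$$
Direct calculation gives $S''(w)=(2+wt)\operatorname{sech}^2w\in[2\operatorname{sech}^2w,2]$ and
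$$
S'(w)=a_1(t):=2t+\sum_{j\ge1}\frac{t^{2j+1}}{4j^2-1}.
$$
Let $w_i^*$ maximize $\Phi_i(w)=\delta_iw-S(w)$. Put $t_i^*=\tanh w_i^*$ and $\Phi^*=\sum_i\Phi_i(w_i^*)\ge0$. Then $a_1(t_i^*)=\delta_i$, and the bounds on $S''$ give
$$
(t-t_i^*)^2\le\Phi_i(w_i^*)-\Phi_i(w)\le(w-w_i^*)^2.\tag{11}
$$

Define $\bar z=2\bar w$ by $\bar z=\frac43\{p_0-\sigma(\bar z)\}$. Its coordinates are the values of a continuous function at the design points. With $\bar t=\tanh\bar w$, the equation reads
$$
\delta_i=a_2(\bar t_i),\qquad a_2(t):=2t+\sum_{j\ge1}\frac{3t^{2j+1}}{4j+2}.
$$
For $0\le t\le1/4$, the series give $0\le a_1(t)-2t\le0.34t^3$ and $0\le a_2(t)-a_1(t)\le3t^3/16$. For $\delta_i\ge0$, it follows that $0\le\bar t_i\le t_i^*\le\delta_i/2\le1/4$. Using $a_1'\ge2$, $dw/dt\le16/15$ and symmetry, we obtain
$$
|t_i^*-\delta_i/2|\le0.17|\delta_i/2|^3,\qquad|\bar w_i-w_i^*|\le0.1|\delta_i/2|^3.\tag{12}
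$$

*Step 2: the normalizing constant.* Fix a small $\eta>0$. Apply Lemma 3 with $\kappa_1=4/3-\eta$ and $\kappa_2=4/3+\eta$. For small enough $b_0$ and large $n$, we have $\pi_0(\mathcal A_n)\ge e^{-\eta n}$. On $\mathcal A_n$, we also have $\|Q\|_{\rm op}\le2$ and $\|\frac34Q\bar z-\bar z\|_n\le C\eta$. By (7),
$$
z-\bar z=Q\zeta+(\tfrac34Q\bar z-\bar z)+Q\{\sigma(\bar z)-\sigma(z+\xi)\}.
$$
As $\sigma$ is $1/4$-Lipschitz, $\|z-\bar z\|_n\le C\eta+\|\xi\|_n+o_{P_0}(1)$.

The Gaussian probability of $\|\xi\|_n\le\eta$ tends to one. On this event we use (10), the boundedness of $S'$, the bound $\log\det(I+QD)\le\operatorname{tr}Q/4$, and $\zeta^{\rm T}\bar w=o_{P_0}(n)$. They give
$$
\log T\ge\sum_i\Phi_i(\bar w_i)-C\eta n-o_{P_0}(n).
$$
Since $\eta$ is arbitrary, (11) yields
$$
\log Z_n\ge\Phi^*-n\|\bar w-w^*\|_n^2-o_{P_0}(n).\tag{13}
$$
In particular, $Z_n\ge e^{-n}$ with probability tending to one.

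*Step 3: posterior draws are nearly polynomial.* Since $h\ge0$ and $D^{-1}\succeq4I$, (8) gives $T\le2^n/\det(I+Q/4)$. Choose $C_1$ with $\pi_0(1/b>C_1n)\le e^{-2n}$. The set
$$
\mathcal B_n=\{1/b\le C_1n,\ \det(I+Q/4)\le e^{2n}\}
$$
then has posterior probability tending to one.

Fix $\gamma>0$ and apply Lemma 4 with $k=\lceil\gamma n\rceil$. For $\alpha\in[-1,1]^n$,
$$
\|(I-P)z\|^2\le\|(I-P)Q^{1/2}\|_{\rm op}^2\,\alpha^{\rm T}Q\alpha\le n^3\tau^2\rho.
$$
We claim that this tends to zero uniformly on $\mathcal B_n$, for a suitable $R$.

If $b\ge1$, take $R=e^{3/\gamma}$. Then $\rho\le2e^{-6n}$ for large $n$, while $\tau\le4\det(I+Q/4)\le4e^{2n}$.

If $1/(C_1n)\le b\le1$, take $R=e$. Then $\rho\le3e^{-\gamma'n}$ for some $\gamma'>0$. For fixed $j$, the leading $j\times j$ block of $K_b$ is positive definite, is continuous in $b$, and tends to $I$ as $b\to0$. Its least eigenvalue is thus at least some $c_j>0$ for all $b\le1$. Interlacing gives $(c_j\tau/4)^j\le e^{2n}$. Taking $j>4/\gamma'$ proves the claim.

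*Step 4: the noise is negligible.* Fix $U\ge1$, and let $w^U$ be $w$ clipped to $[-U,U]$. By Step 3, $w^U$ is within Euclidean distance $o(1)$ of the value vector $g$ of a clipped polynomial of degree less than $k$. Such a function has total variation at most $2Uk$.

Sort the design points and split them into consecutive blocks $J$ of length $j$, the last possibly shorter. For every such $g$,
$$
|\zeta^{\rm T}g|\le U\sum_J\Big|\sum_{i\in J}\zeta_i\Big|+2Ukj.
$$
The right side has expectation at most $U(n/j+1)\sqrt j+2Ukj$. Taking $j$ large and then $\gamma$ small shows that
$$
\sup_{\beta\in\mathcal B_n,\ \alpha\in[-1,1]^n}|\zeta^{\rm T}w^U|=o_{P_0}(n).\tag{14}
$$

*Step 5: conclusion.* The function $w\mapsto s_iw-S(w)$ is concave with its maximizer in $[-1,1]$, so clipping does not decrease it. By (10), (11) and (14), uniformly on $\mathcal B_n$,
$$
\log T\le\Phi^*-n\|\tanh w^U-t^*\|_n^2+\sum_i(2|\xi_i|+\xi_i^2)+o_{P_0}(n).
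$$
Since $\lambda_n\to\infty$, we have $E_\xi\exp(2|\xi_1|+\xi_1^2)\to1$. Comparison with (13) shows that
$$
\|\tanh w^U-t^*\|_n\le\|\bar w-w^*\|_n+\epsilon
$$
with posterior probability tending to one. Choose $U$ with $1-\tanh U\le\epsilon$. By (12) and $|\delta_i/2|^3\le|\delta_i|/32$, on this event
$$
\|p-\tfrac12-\tfrac14\delta\|_n=\tfrac12\|t-\delta/2\|_n\le\frac{0.27}{64}\|\delta\|_n+\epsilon.
$$
Finally, $0.27/64<1/200$. ∎

### A.4 Contraction of the mixed posterior

Let $\mathcal N(Q)=\sum_j\min(q_j,1)$, where the $q_j$ are the eigenvalues of $Q$. Define
$$
X(Q)=\sup_z\{-h(z)-\ell_0\},\qquad Y(Q)=\sup_z\{-h(z)-\ell_0+\|\sigma(z)-p_0\|^2\}.
$$
Both increase with $Q$ in the semidefinite order.

**Lemma 5.** *We have $E_0e^{X(Q)}\le\det(I+Q/4)^{1/2}$ and $E_0e^{Y(Q)/2}\le4(8n^3)^{\mathcal N(Q)}$.*

**Proof.** We use a smoothing inequality of the type underlying the regret bounds of Seeger et al. (2008). If $\nabla^2F\succeq-I/4$ and $R\succeq0$, then
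$$
\sup_v e^{F(R^{1/2}v)-\|v\|^2/2}\le\det(I+R/4)^{1/2}\,E_{f\sim{\rm No}(0,R)}e^{F(f)}.\tag{15}
$$
Indeed, the exponent on the left has Hessian at least $-(I+R/4)$. Bound it below by the corresponding quadratic at any point, and integrate. Taking $F=\ell-\ell_0$ and $R=Q$ proves the first claim.

For the second claim, take $F(z)=\frac12\{\ell(z)-\ell_0+\|\sigma(z)-p_0\|^2\}$, so that
$$
Y/2=\sup_z\{F(z)-z^{\rm T}Q^{-1}z/4\}.
$$
Since $\sigma'\le1/4$ and $|\sigma''|\le1/10$, we have $\nabla^2F\succeq-I/4$. The Hellinger affinity of Bernoulli laws with means $a,a'$ is at most $\{1-(a-a')^2\}^{1/2}$. Hence $E_0e^{F(z)}\le1$ for each fixed $z$.

Where $z^{\rm T}Q^{-1}z>4n$, the expression in the supremum is at most $-(\ell_0+n)/2$. Moreover, $E_0e^{-(\ell_0+n)/2}\le(2/e)^{n/2}\le1$.

For the remaining $z$, write $z=z^{(1)}+z^{(2)}$. Here $z^{(1)}$ is the projection onto the span of the $k$ eigenvectors with $q_j>1$. Let $Q_2$ be the part of $Q$ on the orthogonal complement. Then $\|z^{(2)}\|_\infty\le2\sqrt n\le2n$.

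Obtain $\tilde z$ by clipping $z^{(1)}$ to $[-3n,3n]$ and rounding down to multiples of $1/n$. It is determined by membership in $6n^3$ half-spaces of a $k$-dimensional space, so it takes at most $(6n^3+1)^k\le(8n^3)^k$ values. Also,
$$
F(z)\le F(\tilde z+z^{(2)})+1.
$$
To see this, note that each summand of $F$ is $1$-Lipschitz, so rounding costs at most $1/n$ per coordinate. In a clipped coordinate, the argument moves toward zero, keeps its sign, and keeps absolute value at least $n$. This lowers the summand by at most $\frac32e^{-n}\le1/n$.

Apply (15) to each $F(\tilde z+\cdot)$ with $R=2Q_2$, and sum over $\tilde z$. This gives
$$
E_0e^{Y/2}\le1+e(8n^3)^ke^{\operatorname{tr}Q_2/4}.
$$
The claim follows from $\mathcal N(Q)=k+\operatorname{tr}Q_2$. ∎

The next proof uses the principle of Barron and Cover (1991) that a penalty exceeding a code length controls the estimation error. Here the excess comes from $\nu>1/4$.

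**Proof of Theorem 4.** *The normalizing constant.* We have
$$
z_0^{\rm T}(I+Q)^{-1}z_0=\min_z\{\|z-z_0\|^2+z^{\rm T}Q^{-1}z\}.
$$
Call the minimizer $\check z_\beta$. Also, $\ell(z)-\ell_0\ge\zeta^{\rm T}(z-z_0)-\|z-z_0\|^2/8$. On the set in Assumption 3(i), Theorem 1 therefore gives
$$
\log m(\beta)-\ell_0\ge\zeta^{\rm T}(\check z_\beta-z_0)-3r/2.
$$
Jensen's inequality on this set yields $\log\int m\,d\pi_0\ge\ell_0-5r/2+\zeta^{\rm T}v$, for a nonrandom $v$ with $\|v\|^2\le r$. By Hoeffding's inequality, with probability at least $1-e^{-2r}$,
$$
\int m\,d\pi_0\ge e^{\ell_0-4r}.\tag{16}
$$
Theorem 1 and Lemma 5 also give $E_0\{m(\beta)e^{-\ell_0}\}\le1$. So on the event (16), the exceptional set in Assumption 3(ii) contributes at most $e^{-r}$ to the expected posterior mass.

*Uniform bounds.* Each remaining $Q$ has a center $Q'$ with $Q\preceq Q'+I/n\preceq Q+2I/n$. Apply Lemma 5, Markov's inequality and a union bound to the matrices $Q'+I/n$. With probability at least $1-2e^{-r}$, simultaneously for all these $Q$,
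$$
X(Q)\le\tfrac12\log\det(I+Q/4)+CHr,\qquad Y(Q)\le2\mathcal N(Q)\log(8n^3)+CHr.\tag{17}
$$

*An exponential moment.* By the definitions, $\|p-p_0\|^2\le Y-X+h(z)-\hat h_\beta$. Hence (6) gives
$$
e^{-\ell_0}\int e^{\theta\|p-p_0\|^2}W_\beta\,d\alpha\le e^{(1-\theta)X+\theta Y}\det\{I+(1-\theta)\nu Q\}^{-1/2}.\tag{18}
$$
Put $\nu_1=(\nu_0+1/4)/2$. The function $q\mapsto\frac12\log\{(1+\nu_1q)/(1+q/4)\}$ is increasing and concave, and vanishes at zero. If $c_1>0$ is its value at $q=1$, then
$$
\tfrac12\log\det(I+\nu_1Q)-\tfrac12\log\det(I+Q/4)\ge c_1\mathcal N(Q).
$$
Take $\theta=c_2/\log n$, where $c_2=c_2(\nu_0)>0$ is so small that $(1-\theta)\nu_0\ge\nu_1$ and $2\theta\log(8n^3)\le c_1$ for all $n\ge2$.

Under (17), the right side of (18) is then at most $e^{CHr}$. By Markov's inequality and (16), the remaining $\beta$ contribute at most $e^{-r}$ to the posterior mass of $\{\theta\|p-p_0\|^2>CHr+5r\}$. The four error terms sum to at most $5e^{-r}$. ∎

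**Proof of Corollary 1.** Put $a=n^{1/(2s+d)}$, and consider $1\le\tau\le2$ and $a\le b^{-1/2}\le2a$. For large $a$, Lemma 4.3 of van der Vaart and van Zanten (2009) provides a function $f$ in the reproducing kernel Hilbert space of the kernel with squared norm at most $Ca^d$ and $\|f-f_0\|_\infty\le Ca^{-s}$. Its value vector $z$ satisfies $z^{\rm T}Q^{-1}z\le Ca^d$. Therefore
$$
z_0^{\rm T}(I+Q)^{-1}z_0\le C(na^{-2s}+a^d)\le Ca^d.
$$
In Lemma 4, take $R=e$ and $k=\lceil Ca\sqrt{\log n}\rceil$, so that $\rho\le n^{-2}$. Fischer's determinant inequality, applied to the range of $P$ and its complement, gives
$$
\log\det(I+\nu Q)\le k^d\log(1+2n^2)+2n^2\rho.
$$
Thus Assumption 3(i) holds with $r=Ca^d(\log n)^{1+d/2}$.

For (ii), the moment condition gives $\pi_0(\tau>\bar\tau)\le e^{-5r}$ with $\bar\tau=e^{Cr}$. Each entry of $K_b$ is nondecreasing in $b$. So the sum $\Sigma(b)\in[0,n^2]$ of all entries satisfies $\|K_b-K_{b'}\|_{\rm op}\le|\Sigma(b)-\Sigma(b')|$. Discretize $\tau\le\bar\tau$ in steps of $1/(2n^2)$ and $\Sigma$ in steps of $1/(2n\bar\tau)$. This gives a cover of size at most $Cn^5\bar\tau^2$, so (ii) holds with a constant $H$. Apply Theorem 4. ∎

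### A.5 Overfitting

**Proof of Proposition 1.** The set $\{\tau\ge2n,\ b\le n^{-2\gamma-1}\}$ has prior mass at least $n^{-C}$. On it, the off-diagonal entries of $K_b$ are at most $e^{-n/2}$, so $Q\succeq nI$ for large $n$. Evaluating $h$ at $z=(2y-1)\log n$ gives $\hat h_\beta\le\frac12\log^2n+1$ there.

For every $\beta$, we have $\|\sigma(\hat z_\beta)-y\|_1\le-\ell(\hat z_\beta)\le\hat h_\beta$. The posterior mass in question is therefore at most $n^C\exp(1-\frac12\log^2n)$. ∎

**Proof of Proposition 2.** We first construct one block, with coordinates $1,\dots,N$ and an extra coordinate $*$. Take $N$ large and $\Lambda=54\log N$. Define $z=Av$ by
$$
z_*=v_*,\qquad z_i=-\Lambda v_*+N^2v_i,
$$
and use the covariance $B=AA^{\rm T}$, so that $h=\frac12\|v\|^2-\ell$. Let $m_\lambda(y)$ be the value of $m$ for this block when $c=0$. Changing variables from $\alpha$ to $\nabla_zh$ and using bounded convergence gives, as $\lambda\to\infty$,
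$$
m_\lambda(y)\to m_\infty(y)=e^{-\hat h}/\det(I+B\hat D),\qquad\hat D=\operatorname{diag}\{\sigma'(\hat z)\}.
$$

Suppose $y_*=1$. The point $v_*=1$, $v_i=2\Lambda y_i/N^2$ has $h\le1$, so the minimizer has $|v_*|\le2$. It satisfies
$$
z_i=-\Lambda v_*+N^4(y_i-p_i),\qquad v_*=\sigma(-v_*)-\Lambda\sum_{i\le N}(y_i-p_i).
$$
If $y_i=1$, then $N^4(1-p_i)\le3\Lambda$. This is immediate when $z_i\ge4\log N$, and follows from the first equation otherwise. The second equation now gives $v_*\ge\sigma(-2)-3\Lambda^2N^{-3}\ge1/9$. Hence $p_i\le e^{-\Lambda/9}=N^{-6}$ whenever $y_i=0$. Since $B_{ii}\le2N^4$, Hadamard's inequality yields
$$
\det(I+B\hat D)\le2(1+6\Lambda)^{y_1+\dots+y_N}.
$$

Let $y_1,\dots,y_N$ have success probability $1/N$, and for the moment let $y_*=1$ surely. The entropy of the block is at least $\log N$. Therefore, for large $N$,
$$
E_0\log\frac{m_\infty(y)}{P_0(y)}\ge\log N-1-\log2-\log(1+6\Lambda)>0.
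$$
Fix such an $N$. There are finitely many label vectors, so the expectation stays positive when $P_0(y_*=1)$ is slightly below one. It then also stays positive with $m_\lambda$ in place of $m_\infty$, for all $\lambda$ above some $\lambda^*$.

Repeat this block to define $z_0$. Put prior mass $1/2$ on each of
$$
Q_0=z_0z_0^{\rm T}+I/n,\qquad Q_1=\operatorname{diag}(B,\dots,B).
$$
The matrix $Q_0$ verifies Assumption 3 with $r=O(\log n)$. By Theorem 1 and Lemma 5, $m(Q_0)e^{-\ell_0}=O_{P_0}(\sqrt n)$. By the law of large numbers over blocks, $m(Q_1)e^{-\ell_0}$ grows exponentially. So the posterior probability of $Q_1$ tends to one.

Draw $y$ from $P_0$ and then $p$ from the posterior given $Q_1$. The blocks of $p$ are independent and identically distributed, and each has a density. Hence $\|p-p_0\|_n^2$ converges in probability to a positive constant, which proves the proposition. ∎
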